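# A Square Law for Constrained Adaptive Output Feedback over Bounded Sets of Linear Plants

Claude

*Autonomous unpublished manuscript*

**Abstract—** Constrained output feedback control is studied for an unknown discrete-time linear plant of order $n\ge2$ in observable canonical form. The parameters lie in a known bounded set that need not be convex or admit a common stabilizing gain. The initial state and the disturbance obey one known bound. Suppose that each plant, when known, admits a peak gain of at most a given $\gamma$. For every $\varepsilon>0$, one adaptive tube controller then attains the peak gain $c\gamma^{2-1/n+\varepsilon}$ on all plants, learning transient included. The constant $c$ depends only on $\varepsilon$, the dimensions and the parameter bound. Conversely, for $n\ge3$ there are line segments of plants on which every controller has a peak gain of order at least $\gamma^{2-1/(n-1)}$. Two is therefore the smallest exponent valid for all orders. If the plants can be stabilized at a common decay rate, a peak gain linear in the corresponding overshoot constant is attainable. No computational efficiency is claimed.

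**Index Terms—** Adaptive control, Tube-based predictive control, Output feedback, Constrained control, Fundamental limitations

## I. Introduction

Tube-based model predictive control (MPC) enforces hard constraints by planning a nominal trajectory and confining the true state to a tube around it [3]. When the model is unknown, the constraints must also hold while it is being learned. This raises a question that precedes any particular design: if every candidate plant could meet the constraints when known, how much disturbance can be tolerated when the plant is not known?

Adaptive tube methods usually assume one feedback gain that stabilizes the whole parameter set [4]. Dey and Bhasin replace it by a gain for the current estimate, under state feedback [2] and output feedback [1]. The guarantees in [1] still require initial feasibility and a terminal set that absorbs the mismatch over the entire initial parameter set. Köhler [5] allows large uncertainty for stable plants under soft state constraints, but requires small uncertainty for unstable ones.

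Large uncertainty is also treated in online control. Consistent model chasing gives worst-case boundedness [6], [7]. The identification procedure of Chen and Hazan [8], for controllable plants with measured state, uses inputs that grow as a power of the controllability constant, with an exponent proportional to the number of inputs. For fully actuated plants, the $\ell_2$-gain bound of [9] has an exponent proportional to the order. Exponential dependence on the order is unavoidable in general [8]; see [11] for a statistical counterpart. The exact minimax peak is known for a scalar plant with known input gain [10]. These results do not determine how the best adaptive peak depends on the best known-plant peak.

In this paper, the exponent of that dependence is located between $2-1/(n-1)$ and $2-1/n$. For bounded parameter sets, with the initial state counted as a disturbance, the contributions are as follows:

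- An output feedback controller with a bounded number of tube updates attains the exponent $2-1/n+\varepsilon$. In particular, if each known plant tolerates disturbances of size $\delta_0$ under bounded constraints with the origin in their interior, the unknown plant tolerates $c\delta_0^2$.
- For $n\ge3$, no controller improves on the exponent $2-1/(n-1)$, even with a measured state, a known input matrix and a convex parameter set.
- Under a common decay rate, one short experiment and a fixed feedback give a peak linear in the overshoot constant.

Several ingredients are borrowed: a gain for each estimate [1], [2], selection among non-falsified models [6], an impulse experiment [8], and the determinant exchange used for barycentric spanners [14]. The lower bound adapts the zero-dynamics attacks of secure control [15]. The main new steps are the comparison inequality of Lemma 4 and the probing rule built on it.

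*Notations:* $|\cdot|$ is the maximum norm or its induced matrix norm, and $\oplus$ is the Minkowski sum. For a sequence, $\|w\|\triangleq\sup_t|w_t|$ and $\|w\|_1\triangleq\sum_t|w_t|$. Unless stated otherwise, sequences vanish at negative times and are identified with power series in the delay $z$. A vector is identified with an impulse at time $0$. The relation $a\lesssim b$, or $a=O(b)$, means $|a|\le cb$ with $c$ depending only on the dimensions and the bound $L$ below. The constants $c_1,c_2,\dots\ge1$ are of this kind.

## II. Problem Statement

The plant is taken in the realization used in [1]:
$$x_{t+1}=(F+\mathcal AC)x_t+\mathcal Bu_t+d_t,\qquad y_t=Cx_t,\tag{1}$$
$$F=\begin{bmatrix}0&I_{n-q}\\0_{q\times q}&0\end{bmatrix},\qquad C=\begin{bmatrix}I_q&0\end{bmatrix}.$$
Here $x_t\in\mathbb R^n$ with $n\ge2$, $u_t\in\mathbb R^m$ and $y_t\in\mathbb R^q$. The case $q=n$ is an arbitrary plant with measured state. The constraints are
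$$x_t\in\mathbb X,\quad u_t\in\mathbb U\qquad\forall t\ge0.\tag{2}$$

**Assumption 1.** The parameter $\psi=[\mathcal A\ \ \mathcal B]$ lies in a known set $\Psi$ on which $|\psi|\le L$. Also, $|x_0|\le\delta$ and $\|d\|\le\delta$ for a known $\delta>0$.

For $\delta=1$, define
$$\gamma(\Psi)\triangleq\sup_{\psi,x_0,d}\ \inf_u\|(x,u)\|,\qquad \Gamma(\Psi)\triangleq\inf_\pi\ \sup_{\psi,x_0,d}\|(x,u)\|,\tag{3}$$
where $\pi$ ranges over all laws $u_t=\pi_t(y_0,\dots,y_t)$. Other values of $\delta$ follow by scaling. In $\gamma(\Psi)$, the input is chosen with knowledge of the plant, the initial state and the entire disturbance. Hence $1\le\gamma(\Psi)\le\Gamma(\Psi)$.

**Assumption 2.** A finite number $\gamma\ge\gamma(\Psi)$ is known.

This assumption concerns one plant at a time. Such a number exists whenever $\Psi$ is compact and each member is stabilizable, as in [1], because a stabilizing gain remains stabilizing nearby.

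Let $\alpha_n$ be the infimum of all $\alpha\ge0$ such that, for every $m,q,L$, the bound $\Gamma(\Psi)\le c\,\gamma(\Psi)^\alpha$ holds with $c$ independent of $\Psi$. The objective is to locate $\alpha_n$.

## III. Set-Membership Identification and Model Comparison

In this section, in Algorithm 1 and in the appendices, signals are scaled so that $\delta=1/n$.

### A. Representation with a measured state

Define
$$\xi_t\triangleq(y_t,\dots,y_{t-n+1},u_{t-1},\dots,u_{t-n+1})\in\mathbb R^N,\qquad w_t\triangleq(\xi_t,u_t)\in\mathbb R^D,$$
where $N=nq+(n-1)m$ and $D=N+m$. The *residual* of a model $\theta=[A\ \ B]\in\mathbb R^{N\times D}$ is
$$R_\theta w\triangleq\xi-z\theta w.\tag{4}$$
Thus $(R_\theta w)_0=\xi_0$ and $(R_\theta w)_{t+1}=\xi_{t+1}-A\xi_t-Bu_t$. The operator $R_\theta$ is also applied to arbitrary sequences in $\mathbb R^D$.

**Lemma 1.** Each $\psi\in\Psi$ determines a model $\theta$ with $|\theta|\lesssim1$ such that:

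(a) along (1), $\|R_\theta w\|\le1$ and $|x_t|\lesssim1+|w_{t-1}|$;

(b) $\det(I-zA)$ has degree at most $n$;

(c) every sequence $e$ in $\mathbb R^N$ with $\|e\|\le1$ equals $R_\theta w$ for some $w$ with $\|w\|\lesssim\gamma$.

*Proof:* See Appendix A. ∎

The set of these models is denoted by $\Theta$. The non-falsified sets
$$\Theta_t\triangleq\{\theta\in\Theta:\ |(R_\theta w)_s|\le1\ \ \forall s\le t\}$$
are nested and contain the true model $\theta^*$.

### B. Tube coordinates for one model

Let $K=K_\theta$ be the linear quadratic regulator gain of $\theta$ for identity weights. Put $A_K=A+BK$ and
$$\Phi\triangleq\begin{bmatrix}I\\K\end{bmatrix}(I-zA_K)^{-1},\qquad G\triangleq z\Phi B+\begin{bmatrix}0\\I\end{bmatrix}.\tag{5}$$
Substitution in (4) shows that every sequence $w=(\xi,u)$ satisfies
$$w=\Phi R_\theta w+G(u-K\xi).\tag{6}$$
Define the *recovery norm* and the nominal reachable sets by
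$$|\xi|_\theta\triangleq\sup_k|\Phi_k\xi|,\qquad \mathcal R_T(\theta)\triangleq\Big\{\sum_{k=0}^{T-1}A_K^kBv_k:\ |v_k|\le1\Big\}.$$
Both $|\xi|$ and $|K\xi|$ are at most $|\xi|_\theta$.

**Lemma 2.** Every $\theta\in\Theta$ is stabilizable, so these objects are well defined. Moreover:

(a) $\|G\|_1\lesssim1$ and $\|\Phi\|_1\lesssim\gamma$.

(b) For every sequence $w$ and all $s<t$,
$$|\xi_s|_\theta\lesssim\sup_{s\le i<t}|w_i|+\gamma\sup_{s<i\le t}|(R_\theta w)_i|+|\xi_t|_\theta.$$
The same holds for $t=\infty$ without the last term.

(c) $\mathcal R_{4T}(\theta)\subseteq c_1\mathcal R_T(\theta)$ for all $T\ge N$.

*Proof:* See Appendix B. ∎

### C. Initial experiment

Let $T_0\triangleq m(N+1)$ and $M>0$. With $\mathbf e_i$ the unit vectors, the input for $t<T_0$ is
$$u_t=M\mathbf e_i\ \text{ if }t=(i-1)(N+1),\qquad u_t=0\ \text{ otherwise}.\tag{7}$$
Consider two models $\theta,\hat\theta\in\Theta_{T_0}$. Hats mark the objects belonging to $\hat\theta$. Write
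$$\Delta=[\Delta_A\ \ \Delta_B]\triangleq\hat\theta-\theta,\qquad [\xi]\triangleq\max_{0\le k<N}|\Delta_A\hat A^k\xi|.$$
Solving (4) for $\xi$ gives, for every sequence $w$,
$$\hat\chi(z)\,\Delta w=a(z)R_{\hat\theta}w+b(z)u,\tag{8}$$
where
$$\hat\chi=\det(I-z\hat A),\qquad a=\Delta_A\operatorname{adj}(I-z\hat A),\qquad b=za\hat B+\hat\chi\Delta_B.$$
These polynomials have degree at most $N$ and coefficients $O(1)$. The coefficients of the adjugate are bounded combinations of $I,\hat A,\dots,\hat A^{N-1}$, so those of $a(z)\xi$ are $O([\xi])$.

**Lemma 3.** Let $\theta,\hat\theta\in\Theta_{T_0}$.

(a) The matrices $\Delta_B$ and $\Delta_A\hat A^k\hat B$ for $k<N$, and the coefficients of $b$, are $O(1/M)$.

(b) If $M\ge\gamma$, then $|\xi_s|_\theta\lesssim M$ for $s\le T_0$. Moreover, every $r\in\mathcal R_{T_0}(\hat\theta)$ satisfies $|r|_\theta\lesssim1$ and $[r]\lesssim1/M$.

*Proof:* See Appendix C. ∎

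### D. Comparison of two non-falsified models

Fix $\varepsilon\in(0,1]$ and set
$$\beta\triangleq\gamma^{1-1/n},\qquad\kappa\triangleq\gamma^\varepsilon,\qquad M\triangleq\kappa\gamma\beta.\tag{9}$$

**Lemma 4.** For all $\theta,\hat\theta\in\Theta_{T_0}$ and $\xi\in\mathbb R^N$,
$$|\xi|_\theta\le c_2\beta|\xi|_{\hat\theta}+c_2\gamma\beta[\xi].\tag{10}$$

*Proof:* See Appendix D. ∎

Direct use of (10) would lose a factor $\beta$ at every change of model. That factor will instead be charged only to the tube cross-section. The tube center is measured by the seminorm
$$\nu_{\theta\hat\theta}(\xi)\triangleq\inf_{\xi=\xi'+\xi''}\big\{c_2\beta|\xi'|_{\hat\theta}+|\xi''|_\theta+c_2\gamma\beta[\xi'']\big\}.\tag{11}$$
With the subscripts omitted, it satisfies
$$\nu(\xi)\le c_2\beta|\xi|_{\hat\theta},\qquad\big|\nu(\xi)-|\xi|_\theta\big|\le c_2\gamma\beta[\xi].\tag{12}$$
The two upper bounds on $\nu$ follow by taking $\xi''=0$ or $\xi'=0$. The lower bound follows by applying (10) to $\xi'$ and using $[\xi']\le[\xi]+[\xi'']$.

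The tube center of $\hat\theta$ is computed from the whole recorded history:
$$r_0=0,\qquad r_{s+1}=\hat A_Kr_s+\hat Bv_s,\qquad v_s\triangleq u_s-\hat K\xi_s.\tag{13}$$

**Lemma 5.** Let $\theta,\hat\theta\in\Theta_{T_0}$ and $V\ge M$. Suppose that on $[0,t]$ both residuals are $O(\kappa)$ and $|v_s|\le V$. Then
$$\max_{s\le t}|w_s|\lesssim V,\qquad\big||\xi_t|_\theta-\nu_{\theta\hat\theta}(r_t)\big|\lesssim V.$$

*Proof:* By (6) and Lemma 2(a), $|w_s|\lesssim\gamma\kappa+V\lesssim V$. Since
$$\xi_t-r_t=\sum_{i\le t}\hat A_K^{t-i}(R_{\hat\theta}w)_i,$$
the same lemma gives $|\xi_t-r_t|_{\hat\theta}\lesssim\gamma\kappa$. Hence $\nu(\xi_t-r_t)\lesssim M$ by (12).

Now continue the trajectory from $\xi_t$ under $\hat\theta$, with zero input from time $t$ on and zero residual after $t$. For this sequence, $\Delta w_s=O(\kappa)$ when $s<t$, and $\Delta w_{t+k}=\Delta_A\hat A^k\xi_t$. Because $\hat\chi(0)=1$, identity (8) is a recursion for $\Delta w$. By Lemma 3(a), its forcing is $O(\kappa+V/M)$. Running it for $N$ steps gives $[\xi_t]\lesssim\kappa+V/M$.

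Therefore $\gamma\beta[\xi_t]\lesssim V$, and (12) completes the proof. ∎

## IV. Output Feedback Adaptive Tube Control

### A. Events and probing

The controller works in epochs $[t_j,t_{j+1})$, with $t_0=T_0$. It stores an invertible matrix $S\in\mathbb R^{D\times D}$, initially the identity. An *event* occurs at time $t\ge T_0$ if
$$|S^{-1}w_t|>\kappa.\tag{14}$$
At the start of epoch $j$, define
$$V_j\triangleq\max\Big\{M,\ \sup_{\theta\in\Theta_{t_j}}\max_{s<t_j}|u_s-K_\theta\xi_s|\Big\},\qquad
\Lambda_j(T)\triangleq\sup_{\theta,\hat\theta\in\Theta_{t_j}}\ \sup_{r\in\mathcal R_T(\hat\theta)}\nu_{\theta\hat\theta}(r).\tag{15}$$
The function $\Lambda_j$ is nondecreasing in $T$. It measures how hard it can be for one model to recover from a maneuver of length $T$ planned with another.

A short experiment need not reveal slow dynamics; compare [12]. A further probe is therefore started when $\Lambda_j$ exceeds a threshold $\bar\Lambda$, which depends only on the dimensions and $L$ and is fixed in Appendix E. Let $s_j$ be the first $s\ge t_j$ with $\Lambda_j(s)>\bar\Lambda$, and let $s_j=\infty$ if there is none.

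If $s_j<\infty$, choose $\theta,\hat\theta\in\Theta_{t_j}$ and $r^*\in\mathcal R_{s_j}(\hat\theta)$ with $\nu_{\theta\hat\theta}(r^*)>\bar\Lambda$. With $r_{t_j}$ obtained from (13), the plan solves the linear program
$$\begin{aligned}\mathbb P_j:\quad&\min_v\ \max_{t_j\le i<3s_j}|v_i|\\
\text{subject to}\quad&r_{i+1}=\hat A_Kr_i+\hat Bv_i,\\
&v_i=0\quad(t_j\le i<s_j),\\
&r_{2s_j}=V_jr^*,\qquad r_{3s_j}=0.\end{aligned}\tag{16}$$
The plan is extended by zero.

**Algorithm 1: Adaptive tubes with probing on demand**

1. Apply (7). Set $j=0$, $t_0=T_0$ and $S=I$.
2. Determine $\Theta_{t_j}$, $V_j$ and $s_j$.
3. If $s_j<\infty$, select $\hat\theta$ as above and solve $\mathbb P_j$. Otherwise, select any $\hat\theta\in\Theta_{t_j}$ and put $v_t=0$ for $t\ge t_j$.
4. Apply $u_t=\hat K\xi_t+v_t$ up to and including the next event time $t$.
5. Find an entry of $S^{-1}w_t$ of largest modulus, and replace the corresponding column of $S$ by $w_t$.
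6. Set $t_{j+1}=t+1$, increase $j$ and return to Step 2.

### B. Feasibility and peak analysis

**Theorem 1.** Let Assumptions 1 and 2 hold, and let $\varepsilon\in(0,1]$. There are constants $\gamma_0$ and $c_\varepsilon$, depending only on $n,m,q,L,\varepsilon$, such that Algorithm 1, run with $\max\{\gamma,\gamma_0\}$ in place of $\gamma$, has the following properties for every admissible plant, initial state and disturbance.

1. Every problem $\mathbb P_j$ that arises is feasible, and there are at most $\lceil4D/\varepsilon\rceil$ epochs.
2. $\|(x,u)\|\le c_\varepsilon\gamma^{2-1/n+\varepsilon}\delta$.
3. $\limsup_{t\to\infty}|(x_t,u_t)|\le c_\varepsilon\gamma^{1+\varepsilon}\delta$.

In particular, the choice $\varepsilon=1/n$ gives $\Gamma(\Psi)\lesssim\gamma(\Psi)^2$.

*Proof:* See Appendix E. ∎

**Corollary 1.** Let Assumption 1 hold. Let $\mathbb X\times\mathbb U$ contain the origin-centered ball of radius $\ell_1>0$ and lie in the one of radius $\ell_2$. Suppose that each plant in $\Psi$, when known, can satisfy (2) for all initial states and disturbances of size $\delta_0$. Then one output feedback controller satisfies (2) for all plants whenever
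$$\delta\le c_\varepsilon^{-1}\ell_1(\delta_0/\ell_2)^{2-1/n+\varepsilon}.$$

*Proof:* Apply Theorem 1 with $\gamma=\ell_2/\delta_0$. ∎

**Remark 1.** No common gain, convexity, controllability or persistent excitation is assumed. However, the searches defining $s_j$ and $V_j$ are nonconvex, and $c_\varepsilon$ grows quickly with the dimensions and with $1/\varepsilon$. The theorem establishes what is achievable; it does not supply an efficient implementation.

### C. Plants with a common decay rate

**Assumption 3.** Numbers $g\ge1$ and $\rho_0\in(0,1)$ are known such that, for every $\psi\in\Psi$ and every $x_0$, some input gives $|(x_k,u_k)|\le g\rho_0^k|x_0|$ for all $k$ when $d=0$.

The input may depend on the plant, so this does not require a common Lyapunov function.

**Theorem 2.** Under Assumptions 1 and 3, $\Gamma(\Psi)\le cg$, where $c$ depends only on $n,m,q,L,\rho_0$. The bound is attained by the experiment (7), followed by one fixed linear feedback with a finitely supported feedforward term.

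*Proof:* See Appendix F. ∎

## V. Lower-Bound Example and Discussion

Let $n\ge3$, $k=n-1$ and $\lambda\in(0,1/2]$. The state $x=(p,h_1,\dots,h_k)$ is measured and the input is scalar. Consider
$$\begin{aligned}
p^+&=(1+\lambda)p+\omega(h_2-2\lambda h_1)+\lambda^ku+d^{(0)},\\
h_i^+&=(1-\lambda)h_i+h_{i+1}+d^{(i)},\qquad 1\le i<k,\\
h_k^+&=(1-\lambda)h_k+d^{(k)}.
\end{aligned}\tag{17}$$
Only $\omega\in[0,1]$ is unknown. The parameter set $\Psi_\lambda$ is a line segment with $L=4$. Its members share their input matrix, their eigenvalues and their transfer function from $u$ to $x$.

**Theorem 3.** The family (17) satisfies
$$\gamma(\Psi_\lambda)\le3\lambda^{-(n-1)},\qquad\Gamma(\Psi_\lambda)\ge2^{-n}\lambda^{-(2n-3)}.$$
The first bound is met by a static state feedback for each plant.

*Proof:* The coordinate $\eta^\omega\triangleq p-\omega h_1$ obeys
$$(\eta^\omega)^+=(1+\lambda)\eta^\omega+\lambda^ku+d^{(0)}-\omega d^{(1)}.\tag{18}$$
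If $\omega$ is known, take $u=-(1+\lambda)\lambda^{-k}\eta^\omega$. Then $|\eta^\omega|\le2$ and $|u|\le3\lambda^{-k}$. Induction along the chain gives
$$|h_i|\le\lambda^{-1}+\dots+\lambda^{-(k-i+1)}\le2\lambda^{-k}.$$
Hence $|p|\le2+2\lambda^{-k}\le3\lambda^{-k}$, which proves the first bound.

Now fix any controller, and choose $T$ with $(1+\lambda)^T\ge(2\lambda)^{-k}$. Let $d^{(k)}_t=(1+\lambda)^{t-T}$ for $t<T$, and let all other disturbance values vanish. Take $p(0)=0$ and the initial chain state for which
$$h_i(t)=(2\lambda)^{i-1-k}(1+\lambda)^{t-T},\qquad 0\le t\le T.$$
This solves the chain equations, and $|x_0|\le1$ and $\|d\|\le1$.

Along this solution $h_2=2\lambda h_1$. The measurements and inputs up to time $T$ are therefore the same for every $\omega$. Since $\eta^0_T-\eta^1_T=(2\lambda)^{-k}$, some $\omega\in\{0,1\}$ has $|\eta^\omega_T|\ge(2\lambda)^{-k}/2$.

By (18), the state of that plant remains bounded only if
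$$|\eta^\omega_T|\le\lambda^k\|u\|\sum_{i\ge1}(1+\lambda)^{-i}=\lambda^{k-1}\|u\|.$$
Thus either the state is unbounded or $\|u\|\ge2^{-k-1}\lambda^{1-2k}$. ∎

Letting $\lambda\to0$ in Theorem 3 and $\varepsilon\to0$ in Theorem 1 gives the following.

**Corollary 2.** For every $n\ge3$,
$$2-\frac1{n-1}\ \le\ \alpha_n\ \le\ 2-\frac1n.$$
In particular, two is the smallest exponent valid for all orders.

With unit boxes as constraint sets, every plant in (17) tolerates $\delta_0=\lambda^{n-1}/3$ when known. No single controller tolerates more than $2^n(3\delta_0)^{2-1/(n-1)}$.

The disturbance in the proof is a fixed sequence, so announcing it in advance would not help. Probing does not help either, because the input never reaches the chain. The loss arises from slow stable modes that accumulate the disturbance while concealing which coordinate is unstable. Theorem 2 shows that such a loss is bounded when the attainable decay rate is fixed.

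## VI. Conclusion

For bounded sets of plants in observable canonical form, feasibility of each known plant implies feasibility of the unknown plant at a smaller level of disturbance and initial state. Up to a constant depending on the dimensions, the parameter bound and the constraint sets, squaring that level suffices. No smaller exponent works for all orders, while a common decay rate gives a peak linear in the overshoot constant. The exact value of $\alpha_n$ within the interval of Corollary 2, and an efficient implementation, remain open.

## Appendix A: Proof of Lemma 1

Put $d_{-1}\triangleq x_0$. Since $F^n=0$,
$$x_t=\sum_{k=0}^{n-1}F^k(\mathcal Ay_{t-1-k}+\mathcal Bu_{t-1-k}+d_{t-1-k}).$$
This bounds $x_t$ as stated. Multiplication by $C$ gives
$$y_t=\sum_{k=0}^{n-1}CF^k(\mathcal Ay_{t-1-k}+\mathcal Bu_{t-1-k})+f_t,\tag{19}$$
where $f_t=\sum_{k=0}^{n-1}CF^kd_{t-1-k}$ and $|f_t|\le n\delta=1$. Let the first block row of $\theta$ implement (19), and let the other rows shift the stored samples. Then $R_\theta w=(f,0)$, which proves (a).

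The matrix $A$ is block triangular, with a companion block for the outputs and a nilpotent block for the inputs. Since $\det(I-zF)=1$,
$$\det(I-zA)=\det\big(I_q-zC(I-zF)^{-1}\mathcal A\big)=\det\big(I_n-z(F+\mathcal AC)\big).$$
This proves (b).

For (c), fix $e$. For any $u$, let $\xi$ solve $R_\theta(\xi,u)=e$, and let $y$ be its first block. Then $\xi_t$ differs from the window formed from $(y,u)$ by a bounded linear combination of $e_t,\dots,e_{t-n}$. Consequently $y$ obeys (19), with $f_t$ another such combination, independent of $u$.

Because $FC^\top=0$ and $CC^\top=I$, the plant (1) with $d_{t-1}=C^\top f_t$ for $t\ge0$ produces this same $y$. Assumption 2 supplies an input with $\|(y,u)\|\lesssim\gamma$. Hence $\|w\|\lesssim\gamma$. ∎

## Appendix B: Proof of Lemma 2

An uncontrollable mode of modulus at least one can be driven unbounded by a bounded $e$, whatever the input. This contradicts Lemma 1(c), so $\theta$ is stabilizable.

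Let $P$ be the stabilizing Riccati solution and $W\triangleq I+B^\top PB$. Completion of squares gives, for square-summable $v$ and the Euclidean $\ell_2$ norm,
$$\|\Phi\xi+Gv\|_2^2=\xi^\top P\xi+\sum_tv_t^\top Wv_t.\tag{20}$$

*Part (a).* For $u_0\in\mathbb R^m$, the polynomial sequence
$$w=\big(z\operatorname{adj}(I-zA)Bu_0,\ \det(I-zA)u_0\big)$$
has zero residual and $\|w\|_2\lesssim|u_0|$. Its correction $v=u-K\xi$ has $v_0=u_0$. Thus (6) and (20) give $|W|\lesssim1$.

Let $G^*$ be the anticausal adjoint convolution. By (20), $G^*G=W$, so $G$ is $O(1)$ on the unit circle. A stable scalar system of order at most $N$ has an impulse response whose $\ell_1$ norm is at most $2N+1$ times its $H_\infty$ norm [13]. Entrywise application gives $\|G\|_1\lesssim1$.

Put $H\triangleq W^{-1}G^*$, acting on two-sided sequences. Then $HG=I$, and $\|H\|_1\lesssim1$ because $W\succeq I$. Since (20) has no cross term, the kernel of $H\Phi$ vanishes at all nonnegative times.

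Given $\|e\|\le1$, take $w$ from Lemma 1(c). By (6), $w=\Phi e+Gv$ with $v$ bounded, so
$$Hw=H\Phi e+v.$$
At time $-1$ this gives
$$\sum_{k\ge0}(H\Phi)_{-1-k}\,e_k=(Hw)_{-1}=O(\gamma).$$
As $e$ is arbitrary, $\|H\Phi\|_1\lesssim\gamma$. It follows that $\|v\|\lesssim\gamma$, and then $\|\Phi e\|=\|w-Gv\|\lesssim\gamma$. Hence $\|\Phi\|_1\lesssim\gamma$.

*Part (b).* Restart time at $s$. If $t$ is finite, replace the trajectory from $t$ on by $\Phi\xi_t$. It then suffices to treat a bounded $w$ with residual $\xi_0+e$, where $e_0=0$.

By (6), $w-\Phi e=\Phi\xi_0+Gv$. At nonnegative times, $v=H(w-\Phi e)$. Therefore
$$|\xi_0|_\theta=\|\Phi\xi_0\|\lesssim\|w-\Phi e\|\lesssim\|w\|+\gamma\|e\|.$$

*Part (c).* Let $h=\lfloor T/N\rfloor$, so that $Nh\le T$ and $4T\le8Nh$. The eigenvalues of $A_K^h$ lie in the unit disc. By the Cayley–Hamilton theorem, each $A_K^{ih}$ with $i<8N$ is a combination of the matrices $A_K^{lh}$, $l<N$, with coefficients bounded in terms of $N$ alone.

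The set $\mathcal R_h$ is convex and symmetric, and $\mathcal R_{jh}=\bigoplus_{i<j}A_K^{ih}\mathcal R_h$. Hence
$$\mathcal R_{4T}\subseteq\mathcal R_{8Nh}\subseteq c_1\mathcal R_{Nh}\subseteq c_1\mathcal R_T.\qquad∎$$

## Appendix C: Proof of Lemma 3

*Part (a).* Write $\tau_i=(i-1)(N+1)$. Both models are non-falsified, so for $s<T_0$,
$$|\Delta w_s|\le2,\qquad \xi_s=M\sum_{l:\,\tau_l<s}\hat A^{s-\tau_l-1}\hat B\mathbf e_l+O(1).$$
Suppose inductively that $M\Delta_A\hat A^k\hat B\mathbf e_l=O(1)$ for $l<i$ and $k<N$. By the Cayley–Hamilton theorem, this extends to $k\le T_0+N$.

The bound at $s=\tau_i$ then gives $M\Delta_B\mathbf e_i=O(1)$. The bounds at $s=\tau_i+1+k$, where $u_s=0$, give $M\Delta_A\hat A^k\hat B\mathbf e_i=O(1)$ for $k<N$. This completes the induction. The bound on $b$ follows from its definition.

*Part (b).* By Lemma 2(a), $|Bu|_\theta\lesssim|u|$ and $|e|_\theta\lesssim\gamma|e|$. Also,
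$$|A\xi|_\theta\le|A_K\xi|_\theta+|BK\xi|_\theta\lesssim|\xi|_\theta.$$
Every sequence therefore satisfies
$$|\xi_{s+1}|_\theta\lesssim|\xi_s|_\theta+|u_s|+\gamma|(R_\theta w)_{s+1}|.\tag{21}$$
Iteration along the experiment, starting from $|\xi_0|_\theta\lesssim\gamma$, proves the first claim.

A point $r\in\mathcal R_{T_0}(\hat\theta)$ is the endpoint of a trajectory of length $T_0$ with zero $\hat\theta$-residual. Its inputs are $O(1)$, since $\|\hat G\|_1\lesssim1$. By part (a), both its $\theta$-residual and $[r]$ are $O(1/M)$. Now (21) gives $|r|_\theta\lesssim1+\gamma/M\lesssim1$. ∎

## Appendix D: Proof of Lemma 4

The recovery trajectory of $\hat\theta$ is damped over a time $\tau\triangleq\gamma^{1/n}$ and then used as a trial trajectory for $\theta$.

By Lemma 1(b), $\hat\chi(z)=\prod_{i=1}^n(1-\lambda_iz)$, where some $\lambda_i$ may be zero. Choose $\rho\in(1-1/\tau,1)$ at distance at least $1/(4n\tau)$ from every finite $1/|\lambda_i|$. This is possible because the excluded intervals have total length at most $1/(2\tau)$. Considering $|\lambda_i|<1/2$ and $|\lambda_i|\ge1/2$ separately gives
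$$\big|1-\rho|\lambda_i|\big|\ge\frac1{8n\tau}.$$

Expand $(1-\rho\lambda_iz)^{-1}$ in nonnegative powers of $z$ if $\rho|\lambda_i|<1$, and in negative powers otherwise. In either case the coefficients have modulus at most one, and their moduli sum to at most $8n\tau$. Consequently $\hat\chi(\rho z)$ has a two-sided convolution inverse $J$ with
$$\|J\|_1\lesssim\tau^n=\gamma,\qquad\|J\|\lesssim\tau^{n-1}=\beta.$$

Let $w_k\triangleq\rho^k\hat\Phi_k\xi$, with input component $u$. This sequence is summable, and $\|w\|\le|\xi|_{\hat\theta}$. Apply (8) to $\hat\Phi\xi$ and replace $z$ by $\rho z$:
$$\hat\chi(\rho z)\Delta w=a(\rho z)\xi+b(\rho z)u.$$
Convolve with $J$, using $\|J\|$ for the first term and $\|J\|_1$ for the second. By Lemma 3(a),
$$\|\Delta w\|\lesssim\beta[\xi]+\frac\gamma M|\xi|_{\hat\theta}.$$
Since $n\ge2$, one has $\gamma/M\le1/\beta\le1/\tau$. Thus
$$(R_\theta w)_{k+1}=\Delta w_k-(1-\rho)\rho^k\hat A_K^{k+1}\xi=O\big(\beta[\xi]+\tau^{-1}|\xi|_{\hat\theta}\big).$$
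Lemma 2(b) with $t=\infty$ now yields
$$|\xi|_\theta\lesssim(1+\gamma/\tau)|\xi|_{\hat\theta}+\gamma\beta[\xi].$$
As $\gamma/\tau=\beta\ge1$, this is (10). ∎

## Appendix E: Proof of Theorem 1

All implied constants below are independent of $j$, $\gamma$ and $\varepsilon$.

*Step 1: Residuals within an epoch.* Let $\theta\in\Theta_{t_j}$. Each column of $S$ is a unit vector or a sample $w_s$ with $s<t_j$. For such a sample, $|(\theta-\theta^*)w_s|\le2$. Hence $|(\theta-\theta^*)S|\lesssim1$.

If no event occurs at a time $i$ of the epoch, then $|(\theta-\theta^*)w_i|\lesssim\kappa$. Therefore, for every $t<t_{j+1}$, all models in $\Theta_{t_j}$ have residual $O(\kappa)$ on $[0,t]$. This includes the event time itself, because the residual at time $t$ concerns the transition from $w_{t-1}$.

*Step 2: Feasibility.* Let $s=s_j<\infty$, and abbreviate $\mathcal R_T=\mathcal R_T(\hat\theta)$. All corrections in (13) before time $s$ are bounded by $V_j$, so $r_s\in V_j\mathcal R_s$. By Lemma 2(c),
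$$\hat A_K^s\mathcal R_s\subseteq\mathcal R_{2s}\subseteq c_1\mathcal R_s.$$
The corrections on $[s,2s)$ and on $[2s,3s)$ must generate, respectively,
$$V_jr^*-\hat A_K^sr_s\qquad\text{and}\qquad-V_j\hat A_K^sr^*.$$
Both vectors lie in $(1+c_1)V_j\mathcal R_s$. Thus $\mathbb P_j$ is feasible, with value at most $(1+c_1)V_j$.

Whether or not $s_j$ is finite, Lemma 5 applies throughout the epoch with $V=(1+c_1)V_j$.

*Step 3: A probe forces an event.* Let $s=s_j<\infty$, and suppose that no event occurs in $[t_j,3s)$. Let $\theta$ be the model selected together with $\hat\theta$ and $r^*$.

Since $r_{3s}=0$, Lemma 5 gives $|\xi_{3s}|_\theta\lesssim V_j$ and $\max_{i\le3s}|w_i|\lesssim V_j$. Lemma 2(b) on $[2s,3s]$ then gives
$$|\xi_{2s}|_\theta\lesssim V_j+\gamma\kappa\lesssim V_j.$$
Since $r_{2s}=V_jr^*$, Lemma 5 at time $2s$ yields $\nu(r^*)\le c_3$, with $c_3$ independent of $\bar\Lambda$.

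By Lemma 3(b) and (12), also $\Lambda_0(T_0)\le c_4$. Fix
$$\bar\Lambda\triangleq\max\{c_3,c_4\}.$$
Then $\nu(r^*)\le c_3$ contradicts the choice of $r^*$. Hence $s_j<\infty$ implies $t_{j+1}\le3s_j$.

*Step 4: Growth of $\Lambda_j$.* It is shown by induction that
$$\Lambda_j(t_j)\le c_1^j\bar\Lambda,\qquad\Lambda_j(t)\le c_1^{j+1}\bar\Lambda\quad\text{for all finite }t\le t_{j+1}.\tag{22}$$
The first inequality holds for $j=0$. Assume it for $j$. If $s_j=\infty$, the second is immediate.

Otherwise $\Lambda_j(s_j-1)\le c_1^j\bar\Lambda$. This follows from the minimality of $s_j$ if $s_j>t_j$, and from monotonicity if $s_j=t_j$. Since $s_j\ge N+1\ge4$, one has $s_j-1\ge N$ and $3s_j\le4(s_j-1)$. Lemma 2(c) and Step 3 give the second inequality.

Nestedness of the model sets gives $\Lambda_{j+1}\le\Lambda_j$, and hence the first inequality for $j+1$.

*Step 5: Growth of the signals.* For $t$ in epoch $j$, the center satisfies $r_t\in(1+c_1)V_j\mathcal R_t(\hat\theta)$. By Lemma 5 and (22), every $\theta\in\Theta_{t_j}$ has
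$$|w_t|\lesssim V_j,\qquad|u_t-K_\theta\xi_t|\le|w_t|+|\xi_t|_\theta\lesssim c_1^jV_j.$$
Thus $V_{j+1}\lesssim c_1^jV_j$. Lemma 3(b) gives $V_0\lesssim M$. For a suitable $c_5$, it follows that
$$|w_t|\le c_5^{(j+1)^2}M\qquad\forall t<t_{j+1}.\tag{23}$$

*Step 6: Number of events.* Put $E=\lceil4D/\varepsilon\rceil$ and $\gamma_0=Dc_5^{E^2}$. Replacing $\gamma$ by $\max\{\gamma,\gamma_0\}$ changes only $c_\varepsilon$, so assume $\gamma\ge\gamma_0$.

By Cramer's rule, each event multiplies $|\det S|$ by more than $\kappa$. If $E$ events occurred, then (23) and $M\le\gamma^3$ would give
$$\gamma^{4D}\le\kappa^E<|\det S|\le D!\,\big(c_5^{E^2}\gamma^3\big)^D\le\gamma^{4D},$$
which is impossible. There are therefore at most $E$ epochs, proving part 1. Part 2 follows from (23), (9) and Lemma 1(a).

The last epoch is infinite, so Step 3 forces $s_j=\infty$ there. The correction $u-\hat K\xi$ is then finitely supported, and the $\hat\theta$-residual is $O(\kappa)$ at all times. Equation (6) gives $\limsup_t|w_t|\lesssim\gamma\kappa$. With Lemma 1(a), this proves part 3. ∎

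## Appendix F: Proof of Theorem 2

Here implied constants may also depend on $\rho_0$.

Repeat the proof of Lemma 1(c) with $e$ an impulse. The resulting $f$ is supported on $[0,n]$. Superposing shifted trajectories from Assumption 3 gives, for every $\theta\in\Theta$, a causal matrix sequence $Z=Z_\theta$ with
$$R_\theta Z=I,\qquad|Z_k|\lesssim g\rho_0^k.$$
Run (7) with an amplitude $M\ge g$, to be fixed below. Choose any $\hat\theta\in\Theta_{T_0}$, put $\hat e=R_{\hat\theta}w$, and let $\theta$ be the true model.

*The controller.* On $[0,T_0)$, let $u'$ be the input component of $w-\hat Z\hat e$. It is $O(M)$. Let $\varphi$ be the series $u'/\hat\chi$ truncated to degree less than $T_0$, and define
$$\bar w\triangleq\big(z\operatorname{adj}(I-z\hat A)\hat B\varphi,\ \hat\chi\varphi\big).$$
This sequence is finitely supported, and its input agrees with $u'$ before $T_0$. By (8) and Lemma 3(a),
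$$R_{\hat\theta}\bar w=0,\qquad\|\bar w\|\lesssim M,\qquad\|R_\theta\bar w\|=\|zb\varphi\|\lesssim1.$$

From time $T_0$ on, apply the input component of $\hat Z\hat e+\bar w$. This is a causal disturbance feedback of the kind used in system level synthesis [16]. The sequences $w$ and $\hat Z\hat e+\bar w$ have the same input and the same $\hat\theta$-residual, so they coincide. With $U\triangleq R_\theta\hat Z$,
$$w=\hat Z\hat e+\bar w,\qquad U\hat e=R_\theta w-R_\theta\bar w=O(1).\tag{24}$$

*Inversion of $U$.* As in Appendix D, choose $\sigma\in(1,\rho_0^{-1/2})$ such that $\big|1-\sigma|\lambda|\big|^{-1}\lesssim1$ for all eigenvalues $\lambda$ of $A$ and $\hat A$. In the norm $\|f\|_\sigma\triangleq\sum_k\sigma^k|f_k|$, both $\det(I-zA)$ and $\hat\chi$ have two-sided inverses of size $O(1)$. Also, $\|Z\|_\sigma$ and $\|\hat Z\|_\sigma$ are $O(g)$.

Since $R_\theta-R_{\hat\theta}=z\Delta$, identity (8) and Lemma 3(a) give, for every causal $Y$ with $\|Y\|_\sigma<\infty$,
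$$\|R_\theta Y\|_\sigma\lesssim\|R_{\hat\theta}Y\|_\sigma+\|Y\|_\sigma/M.\tag{25}$$
The same holds with the models exchanged. Hence $U$ and $U'\triangleq R_{\hat\theta}Z$ have $\sigma$-norm $O(1)$.

The sequence $Y\triangleq\hat Z-ZU$ satisfies $R_\theta Y=0$ and $\|Y\|_\sigma\lesssim g$. The exchanged form of (25) gives
$$\|I-U'U\|_\sigma=\|R_{\hat\theta}Y\|_\sigma\lesssim g/M.$$
Take $M$ to be a constant multiple of $g$ large enough to make this at most $1/2$. By the Neumann series, $(U'U)^{-1}U'$ is a causal left inverse of $U$ with $\ell_1$ norm $O(1)$.

Now (24) gives $\|\hat e\|\lesssim1$ and $\|w\|\lesssim g+M\lesssim g$. Lemma 1(a) completes the proof. ∎
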